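\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Gradient flow convergence by shooting]
{Gradient flow convergence for analytic linear-control problems with
end-point cost: a proof by shooting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a system $\dot x=F(x)u$ with $F$ real-analytic and globally
Lipschitz, we study the $L^2$-gradient flow of the control energy plus
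a non-negative real-analytic end-point cost. Scagliotti proved that
every trajectory issued from an $H^1$ control converges to a critical
point. We give a short proof of this theorem. Each control is compared
with the normal extremal that has the same initial covector, and
Gr\"onwall's inequality reduces the problem to the classical
\L ojasiewicz inequality in $\R^n$. The proof needs no second
variation, no Fredholm theory, no analyticity in infinite dimensions
and no compactness of trajectories. It applies to every initial control
in $L^2$, and it gives convergence in $H^m$ for initial controls in
$H^m$.

\smallskip
\noindent\textbf{Keywords.} Gradient flow, optimal control, shooting,
normal extremals, \L ojasiewicz inequality.
\end{abstract}

\maketitle

\section{Introduction}

Fix $x_0\in\R^n$ and a map $F:\R^n\to\R^{n\times k}$. To each control
$u$ in the Hilbert space $\U:=L^2([0,1],\R^k)$ we associate the
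solution $x_u:[0,1]\to\R^n$ of
\begin{equation}\label{eq:state}
\dot x_u(s)=F(x_u(s))u(s),\qquad x_u(0)=x_0,
\end{equation}
and, for a fixed weight $\beta>0$, the cost
\begin{equation}\label{eq:cost}
\F(u):=\frac12\|u\|_{L^2}^2+\beta a(x_u(1)).
\end{equation}
Our hypotheses on the data are the following:
\begin{equation}\label{eq:A}\tag{A}
\begin{gathered}
F \text{ is real-analytic and globally Lipschitz-continuous},\\
a:\R^n\to[0,+\infty) \text{ is real-analytic}.
\end{gathered}
\end{equation}
Writing $\G[u]\in\U$ for the gradient of $\F$ at $u$, we are interested
in the long-time behavior of the solutions of
\begin{equation}\label{eq:flow}
\partial_tU_t=-\G[U_t],\qquad U_0=u_0.
\end{equation}

This equation was studied by Scagliotti \cite{Sc}. The main theorem of
that paper says that, under \eqref{eq:A}, if $u_0\in H^m([0,1],\R^k)$
for an integer $m\geq1$, then the curve $t\mapsto U_t$ has finite
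length in $\U$ and converges in $H^{m-1}$ to a smooth critical point of
$\F$ (see \cite[Corollary~6.2, Theorems~6.3 and~6.4]{Sc}). Our purpose
is to give a simpler proof. The argument also yields a stronger
statement: under \eqref{eq:A}, for every integer $m\geq0$ and every
$u_0\in H^m([0,1],\R^k)$, the curve has finite length in $\U$ and
\begin{equation}\label{eq:conv_intro}
\lim_{t\to+\infty}\|U_t-u_\infty\|_{H^m}=0,
\end{equation}
where $u_\infty$ is a critical point of $\F$ and a real-analytic
function of $s$. The case $m=0$ covers all initial data in $\U$. The
$\Gamma$-convergence result of \cite{Sc} is independent of the gradient
flow, and we do not discuss it.

The proof in \cite{Sc} has two parts. One is the pre-compactness of the
trajectory, obtained from Sobolev estimates that are uniform in time.
The other is a local \L ojasiewicz--Simon inequality, deduced from an
abstract theorem of Chill \cite{Ch}. To apply that theorem one needs
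$\F$ to be analytic on the Hilbert space $\U$, and one computes the
second differential of the end-point map in order to see that the
Hessian of $\F$ is a compact perturbation of the identity. Isobe
\cite{Is} later proved convergence for a mean-field model, again by
combining compactness for Sobolev-regular initial data with a local
inequality based on the second variation. Gassiat and Suciu \cite{GS}
considered the flow without the energy term, where trajectories are not
a priori bounded.

We replace both parts with one observation. The state and the costate
of an arbitrary control $u$ solve Pontryagin's Hamiltonian system up to
a forcing term that is linear in $\G[u]$. By Gr\"onwall's inequality,
$u$ is then within distance $O(\|\G[u]\|_{L^2})$ of the control $v_q$
generated by the unforced system from the same initial covector
$q\in\R^n$. Hence $\F$ inherits the \L ojasiewicz inequality of
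$q\mapsto\F(v_q)$, which is an analytic function of $n$ real variables.
The estimates are uniform on balls of $\U$, so it is enough to know
that the trajectory is bounded.

The general plan of comparing a functional with a finite-dimensional
analytic function is due to Simon \cite{Si}; see also
\cite{Ch,FM,HJ}. In those works the function is constructed near a
critical point by a Lyapunov--Schmidt reduction. Our contribution is to
construct it globally, by shooting. The parametrization of normal
extremals by their initial covector is classical, and it defines the
sub-Riemannian exponential map \cite{ABB}. Comparison with solutions of
the stationary ODE is also a familiar idea for parabolic equations in
one space variable; see Zelenyak \cite{Ze}. Apart from textbook facts
on ODEs and Sobolev spaces, the only result that we use without proof
is the \L ojasiewicz inequality in $\R^n$, on which the proof in
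\cite{Sc} also rests, through \cite{Ch}.

The sections are arranged as follows.\\
In Section~\ref{sec:prel} we estimate the state and the costate of a
control.\\
In Section~\ref{sec:flow} we compute $\G$ and solve \eqref{eq:flow} for
all positive times. The content of these two sections is known from
\cite{Sc}; we include short proofs so as not to depend on that paper.\\
In Section~\ref{sec:loj} we carry out the shooting argument and obtain
a \L ojasiewicz--Simon inequality that is uniform on balls.\\
In Section~\ref{sec:conv} we deduce \eqref{eq:conv_intro}, first for
$m=0$ and then for every $m$.

\subsection{Notations}
The Euclidean norm and scalar product are written $|\cdot|$ and
$p\cdot y$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to
$\U$. We set $B_R:=\{u\in\U:\|u\|\leq R\}$. All function spaces are
over $[0,1]$ unless otherwise stated, $H^0:=L^2$, and
$\|\cdot\|_{C^0}$ is the supremum norm. The columns of $F$ are
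$F^1,\dots,F^k$, with Jacobian matrices $DF^i$. The symbol $C_R$ stands
for a positive constant that depends only on $R$ and on the data
$F,a,\beta,x_0$, and that may change from line to line.

\section{Framework and preliminary estimates}\label{sec:prel}

\subsection{Classical tools}
We use the Carath\'eodory existence and uniqueness theorem
\cite[Chapter~I]{Ha} and the Cauchy--Lipschitz theorem in Banach
spaces. We also use that the flow of a real-analytic vector field on
$\R^d$ is real-analytic, jointly in time and initial point, on its open
domain of definition \cite[Chapter~X]{Di}. Gr\"onwall's inequality will
be applied both forward and backward in time, in the following form.

\begin{lemma}[Gr\"onwall]\label{lem:gron}
Let $y:[0,S]\to\R^d$ be absolutely continuous, with
$|\dot y|\leq b|y|+r$ a.e.\ for some non-negative $b,r\in L^1([0,S])$.
Then, both for $s_0=0$ and for $s_0=S$,
\[
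\sup_{[0,S]}|y|\leq\big(|y(s_0)|+\|r\|_{L^1}\big)e^{\|b\|_{L^1}}.
\]
\end{lemma}

Finally, for every integer $j\geq1$, the product is continuous from
$H^j\times H^j$ to $H^j$, and $z\mapsto\Phi\circ z$ is continuous from
$H^j$ to $H^j$ whenever $\Phi$ is a $C^\infty$ map between Euclidean
spaces. Both facts follow by induction from the embedding
$H^1\hookrightarrow C^0$ and from the Leibniz and chain rules
\cite[Chapter~8]{Br}.

\subsection{State and costate}
For $z=(x,p)\in\R^n\times\R^n$ we define a matrix
$Z(z)\in\R^{2n\times k}$ and a vector $\phi(z)\in\R^k$ by
\[
Z(z)w:=\Big(F(x)w,\ -\sum_{i=1}^kw^iDF^i(x)^\top p\Big),
\qquad
\phi(z):=F(x)^\top p,
\]
where $w\in\R^k$. Under \eqref{eq:A} both maps are real-analytic.
Moreover $F$ grows at most linearly and the matrices $DF^i$ are
bounded, so there is $L>0$ with
\begin{equation}\label{eq:growth}
|F(x)w|\leq L(1+|x|)|w|,\qquad |Z(z)w|\leq L(1+|z|)|w|.
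\end{equation}
The \emph{costate} of $u\in\U$ is the solution $p_u:[0,1]\to\R^n$ of
the linear problem
\begin{equation}\label{eq:costate}
\dot p_u=-\sum_{i=1}^ku^iDF^i(x_u)^\top p_u,\qquad
p_u(1)=-\beta\nabla a(x_u(1)).
\end{equation}
Thus the pair $z_u:=(x_u,p_u)$ satisfies
\begin{equation}\label{eq:lift}
\dot z_u=Z(z_u)u\quad\text{a.e.\ in }[0,1].
\end{equation}

\begin{lemma}\label{lem:z}
Assume \eqref{eq:A}. For every $R>0$ and all $u,v\in B_R$,
\[
\|z_u\|_{C^0}\leq C_R,\qquad \|z_u-z_v\|_{C^0}\leq C_R\|u-v\|.
\]
\end{lemma}

\begin{proof}
Recall that $\int_0^1|u|\,ds\leq\|u\|$. By \eqref{eq:growth},
Lemma~\ref{lem:gron} with $s_0=0$ bounds $x_u$, and therefore $z_u(1)$.
The same lemma with $s_0=1$ then bounds $z_u$.

The maps $F$, $Z$ and $\nabla a$ are bounded and Lipschitz on Euclidean
balls. Hence
\begin{align*}
|\dot x_u-\dot x_v|&\leq C_R\big(|u|\,|x_u-x_v|+|u-v|\big),\\
|\dot z_u-\dot z_v|&\leq C_R\big(|u|\,|z_u-z_v|+|u-v|\big).
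\end{align*}
The first inequality and Lemma~\ref{lem:gron} with $s_0=0$ give
$\|x_u-x_v\|_{C^0}\leq C_R\|u-v\|$. By the terminal condition in
\eqref{eq:costate}, also $|z_u(1)-z_v(1)|\leq C_R\|u-v\|$. We conclude
by the second inequality and Lemma~\ref{lem:gron} with $s_0=1$.
\end{proof}

\section{Gradient flow: existence for all times}\label{sec:flow}

We set
\begin{equation}\label{eq:G}
\G[u]:=u-\phi(z_u),
\end{equation}
and we check that this is indeed the gradient of $\F$.

\begin{proposition}\label{prop:grad}
Assume \eqref{eq:A}. For every $R>0$ and all $u,v\in B_R$,
\begin{gather}
\|\G[v]-\G[u]\|\leq C_R\|v-u\|,\label{eq:lip}\\
\big|\F(v)-\F(u)-\langle\G[u],v-u\rangle\big|\leq C_R\|v-u\|^2.
\label{eq:taylor}
\end{gather}
In particular $\F$ is continuously Fr\'echet differentiable, with
gradient $\G$.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:lip} follows from Lemma~\ref{lem:z}, because
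$\phi$ is Lipschitz on balls. Let $w:=v-u$ and $y:=x_v-x_u$, so that
$y(0)=0$ and $\|y\|_{C^0}\leq C_R\|w\|$. By \eqref{eq:state} and
\eqref{eq:costate},
\begin{align*}
\frac{d}{ds}(p_u\cdot y)
={}&\phi(z_u)\cdot w+p_u\cdot\big(F(x_v)-F(x_u)\big)w\\
&+\sum_{i=1}^ku^i\,p_u\cdot\big(F^i(x_v)-F^i(x_u)-DF^i(x_u)y\big).
\end{align*}
The last two terms are bounded in absolute value by
$C_R(|y||w|+|u||y|^2)$. Integration over $[0,1]$ gives
\[
\big|p_u(1)\cdot y(1)-\langle\phi(z_u),w\rangle\big|\leq C_R\|w\|^2.
\]
Since $p_u(1)=-\beta\nabla a(x_u(1))$, Taylor's formula for $a$ gives
\[
\big|\beta a(x_v(1))-\beta a(x_u(1))+p_u(1)\cdot y(1)\big|
\leq C_R\|w\|^2.
\]
These two estimates and the identity
$\frac12\|v\|^2-\frac12\|u\|^2=\langle u,w\rangle+\frac12\|w\|^2$
prove \eqref{eq:taylor}.
\end{proof}

\begin{corollary}\label{cor:flow}
Assume \eqref{eq:A}. For every $u_0\in\U$, problem \eqref{eq:flow} has
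a unique solution $U\in C^1([0,+\infty),\U)$. For all $t\geq0$,
\begin{equation}\label{eq:energy}
\frac{d}{dt}\F(U_t)=-\|\G[U_t]\|^2,\qquad \|U_t\|^2\leq2\F(u_0).
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:lip} there is a unique maximal solution, defined on some
interval $[0,t_*)$. The identity in \eqref{eq:energy} is the chain
rule, and the inequality follows because $a\geq0$. Since $\G$ is
bounded on balls, $U$ is Lipschitz on $[0,t_*)$. If $t_*$ were finite,
$U$ would have a limit at $t_*$ and could be continued beyond it.
\end{proof}

\section{\L ojasiewicz--Simon inequality by shooting}\label{sec:loj}

We start from the finite-dimensional inequality of \L ojasiewicz
\cite{L63,L65}.

\begin{theorem}[\L ojasiewicz]\label{thm:loj}
Let $f:\R^n\to\R$ be real-analytic and let $q_0\in\R^n$. There exist
$\gamma\in(1,2]$, $C>0$ and an open neighborhood of $q_0$ on which
$|f(q)-f(q_0)|\leq C|\nabla f(q)|^\gamma$.
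\end{theorem}

A standard covering argument (cf.\ \cite[Lemma~6]{BST}) makes it
uniform near a level set.

\begin{corollary}\label{cor:loj}
Let $f:\R^n\to\R$ be real-analytic, let $K\subset\R^n$ be compact and
let $c\in\R$. There exist $\gamma\in(1,2]$ and $C,\e>0$ such that
$|f(q)-c|\leq C|\nabla f(q)|^\gamma$ for every $q\in K$ with
$|f(q)-c|\leq\e$.
\end{corollary}

\begin{proof}
Cover the compact set $K\cap f^{-1}(c)$ with finitely many of the
neighborhoods that Theorem~\ref{thm:loj} assigns to its points, and
call $V$ their union (possibly empty). As $\nabla f$ is bounded on $K$,
the inequality holds on $K\cap V$ with the smallest of the exponents
and a suitable $C$. On the compact set $K\setminus V$ the function
$|f-c|$ has no zeros, so it is greater than some $\e>0$.
\end{proof}

We now construct the function to which this will be applied. The
Hamiltonian vector field of $\Ham(x,p):=\frac12|F(x)^\top p|^2$ is
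\[
(\nabla_p\Ham,-\nabla_x\Ham)(z)=Z(z)\phi(z).
\]
For $q\in\R^n$, let $\zeta_q$ be the solution of
\begin{equation}\label{eq:ham}
\dot\zeta_q=Z(\zeta_q)\phi(\zeta_q),\qquad\zeta_q(0)=(x_0,q),
\end{equation}
and define
\begin{equation}\label{eq:f}
v_q:=\phi(\zeta_q),\qquad f(q):=\F(v_q).
\end{equation}
No terminal condition is imposed in \eqref{eq:ham}. In general,
therefore, $\zeta_q$ differs from $z_{v_q}$ and $v_q$ is not a critical
point of $\F$.

\begin{lemma}\label{lem:f}
Assume \eqref{eq:A}. The map $(s,q)\mapsto\zeta_q(s)$ is defined and
real-analytic on a neighborhood of $[0,1]\times\R^n$. The map
$q\mapsto v_q$ is of class $C^1$ from $\R^n$ to $\U$, and
$f:\R^n\to\R$ is real-analytic.
\end{lemma}

\begin{proof}
The Hamiltonian is constant along $\zeta_q$, that is,
$|\phi(\zeta_q(s))|=|F(x_0)^\top q|$. By \eqref{eq:growth} we get
$|\dot\zeta_q|\leq L|F(x_0)^\top q|(1+|\zeta_q|)$, and
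Lemma~\ref{lem:gron} rules out blow-up. The first assertion now follows
from the analyticity of the flow of \eqref{eq:ham}, and it implies the
second. Let $\xi_q$ be the $x$-component of $\zeta_q$. It solves
\eqref{eq:state} with control $v_q$, so $\xi_q=x_{v_q}$. Hence
\[
f(q)=\frac12|F(x_0)^\top q|^2+\beta a(\xi_q(1)),
\]
which is real-analytic in $q$.
\end{proof}

The following comparison is the main step of the proof.

\begin{proposition}\label{prop:shoot}
Assume \eqref{eq:A}. Let $R>0$ and $u\in B_R$, and set $q:=p_u(0)$.
Then
\begin{align}
\|u-v_q\|&\leq C_R\|\G[u]\|,\label{eq:shoot1}\\
|\F(u)-f(q)|&\leq C_R\|\G[u]\|^2,\label{eq:shoot2}\\
|\nabla f(q)|&\leq C_R\|\G[u]\|.\label{eq:shoot3}
\end{align}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:z}, $\|z_u\|_{C^0}\leq C_R$, and in particular
$|q|\leq C_R$. By Lemma~\ref{lem:f}, the quantities
$\|\zeta_q\|_{C^0}$, $\|v_q\|$ and $\|\partial_{q^j}v_q\|$ are then
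bounded by $C_R$ as well. Thus Proposition~\ref{prop:grad} applies to
$u$ and $v_q$ with constants that depend only on $R$.

Substituting $u=\phi(z_u)+\G[u]$ in \eqref{eq:lift}, we find
\[
\dot z_u=Z(z_u)\phi(z_u)+Z(z_u)\G[u],\qquad z_u(0)=(x_0,q).
\]
This is \eqref{eq:ham} with a forcing term. Since $z\mapsto Z(z)\phi(z)$
is Lipschitz on balls,
\[
|\dot z_u-\dot\zeta_q|\leq C_R\big(|z_u-\zeta_q|+|\G[u]|\big)
\quad\text{a.e.\ in }[0,1],
\]
and Lemma~\ref{lem:gron} gives $\|z_u-\zeta_q\|_{C^0}\leq C_R\|\G[u]\|$.
As $u-v_q=\G[u]+\phi(z_u)-\phi(\zeta_q)$, we obtain \eqref{eq:shoot1}.

Next, \eqref{eq:taylor} and \eqref{eq:shoot1} give
\[
|\F(v_q)-\F(u)|\leq\|\G[u]\|\,\|v_q-u\|+C_R\|v_q-u\|^2
\leq C_R\|\G[u]\|^2,
\]
which is \eqref{eq:shoot2}. Finally, \eqref{eq:lip} and
\eqref{eq:shoot1} give $\|\G[v_q]\|\leq C_R\|\G[u]\|$, and
\eqref{eq:shoot3} follows from the chain rule
$\partial_{q^j}f(q)=\langle\G[v_q],\partial_{q^j}v_q\rangle$.
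\end{proof}

\begin{theorem}\label{thm:LS}
Assume \eqref{eq:A}. For every $R>0$ and $c\in\R$ there exist
$\gamma\in(1,2]$ and $M,\delta>0$ such that
\begin{equation}\label{eq:LS}
|\F(u)-c|\leq M\|\G[u]\|^\gamma
\end{equation}
for every $u\in B_R$ with $|\F(u)-c|\leq\delta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:z}, some closed ball $K\subset\R^n$ contains $p_u(0)$
for all $u\in B_R$. Let $\gamma,C,\e$ be given by
Corollary~\ref{cor:loj} for $K$, $c$ and the function $f$ in
\eqref{eq:f}. With $C_R$ as in Proposition~\ref{prop:shoot}, choose
$\delta\in(0,1]$ such that $\delta+C_R\delta^2\leq\e$.

Let $u\in B_R$ satisfy $|\F(u)-c|\leq\delta$, and set $g:=\|\G[u]\|$
and $q:=p_u(0)$. If $g\geq\delta$, then
$|\F(u)-c|\leq\delta^{1-\gamma}g^\gamma$. If $g<\delta$, then
$|f(q)-c|\leq\e$ by \eqref{eq:shoot2}. In this case
Corollary~\ref{cor:loj}, \eqref{eq:shoot2} and \eqref{eq:shoot3} yield
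\[
|\F(u)-c|\leq C|\nabla f(q)|^\gamma+C_Rg^2
\leq\big(CC_R^\gamma+C_R\big)g^\gamma,
\]
where we used $g\leq1$ and $\gamma\leq2$.
\end{proof}

\begin{remark}
Given $\bar u\in\U$, take $c=\F(\bar u)$ and $R=\|\bar u\|+1$. Since
$\F$ is continuous, \eqref{eq:LS} holds in a neighborhood of $\bar u$.
This recovers the local inequality of \cite[Theorem~5.4]{Sc}.
\end{remark}

\section{Convergence of the trajectories}\label{sec:conv}

Every solution of \eqref{eq:flow} eventually stays in a set where
\eqref{eq:LS} holds. We can therefore use \L ojasiewicz's length
estimate \cite{L63} without first finding a limiting point. The same
use of an inequality on bounded sets appears, for the exponent
$\gamma=2$, in \cite[Proposition~2.3]{GS}.

\begin{theorem}\label{thm:main}
Let $F$ be real-analytic and globally Lipschitz-continuous, and let $a$
be real-analytic and non-negative. For every $u_0\in\U$, the solution
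of \eqref{eq:flow} satisfies
\[
\int_0^{+\infty}\|\partial_tU_t\|\,dt<+\infty,
\]
and it converges in $\U$, as $t\to+\infty$, to a critical point
$u_\infty$ of $\F$. Moreover, $u_\infty$ is real-analytic on $[0,1]$,
and in particular it belongs to $H^m([0,1],\R^k)$ for every $m$.
\end{theorem}

\begin{proof}
By \eqref{eq:energy}, the trajectory lies in a ball $B_R$ and $\F(U_t)$
decreases to a limit $c\geq0$. Let $\gamma,M,\delta$ be given by
Theorem~\ref{thm:LS}, and set $E(t):=\F(U_t)-c\geq0$.

If $E$ vanishes at some time, it vanishes at all later times. By
\eqref{eq:energy} the trajectory is then eventually constant, and its
length is finite. Otherwise there is $t_0$ such that
$0<E(t)\leq\delta$ for $t\geq t_0$. Set $\theta:=1-1/\gamma>0$. For
$t\geq t_0$, \eqref{eq:energy} and \eqref{eq:LS} give
\[
-\frac{d}{dt}E(t)^\theta=\theta E(t)^{-1/\gamma}\|\G[U_t]\|^2
\geq\theta M^{-1/\gamma}\|\G[U_t]\|
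=\theta M^{-1/\gamma}\|\partial_tU_t\|.
\]
Hence $\int_{t_0}^{+\infty}\|\partial_tU_t\|\,dt\leq
\theta^{-1}M^{1/\gamma}E(t_0)^\theta$, and the length is finite in this
case too.

Since $\U$ is complete, $U_t$ converges to some $u_\infty\in\U$. The
function $t\mapsto\|\G[U_t]\|$ is integrable on $[0,+\infty)$ and tends
to $\|\G[u_\infty]\|$, so $\G[u_\infty]=0$. By \eqref{eq:shoot1} we
then have $u_\infty=v_q$ with $q=p_{u_\infty}(0)$, and this function is
real-analytic by Lemma~\ref{lem:f}.
\end{proof}

It remains to treat the Sobolev norms. Write $\G[u]=u-\T[u]$, where
$\T[u]:=\phi(z_u)$. That $\T$ gains one derivative was observed in
\cite[Lemma~4.3]{Sc}. As convergence in $\U$ is already known, we need
only the following qualitative form of this property.

\begin{lemma}\label{lem:gain}
Assume \eqref{eq:A}. For every integer $j\geq0$, the map $\T$ is
continuous from $H^j$ to $H^{j+1}$.
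\end{lemma}

\begin{proof}
Since $\phi$ is smooth, it suffices to prove the statement for
$u\mapsto z_u$. By Lemma~\ref{lem:z}, this map is continuous from $L^2$
to $C^0$. Hence $u\mapsto\dot z_u=Z(z_u)u$ is continuous from $L^2$ to
$L^2$, which settles the case $j=0$. Let $j\geq1$, and assume the
statement for $j-1$. Then $u\mapsto z_u$ is continuous from $H^j$ to
$H^j$. By the continuity of compositions and products in $H^j$, so is
$u\mapsto Z(z_u)u=\dot z_u$. This is the statement for $j$.
\end{proof}

\begin{theorem}\label{thm:sob}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that
$u_0\in H^m([0,1],\R^k)$ for an integer $m\geq0$. Then $t\mapsto U_t$
is a continuous curve in $H^m([0,1],\R^k)$, and
\[
\lim_{t\to+\infty}\|U_t-u_\infty\|_{H^m}=0.
\]
\end{theorem}

\begin{proof}
We have $\partial_tU_t=-U_t+\T[U_t]$ and $u_\infty=\T[u_\infty]$. With
$W_t:=\T[U_t]-\T[u_\infty]$, variation of constants gives
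\begin{equation}\label{eq:duhamel}
U_t-u_\infty=e^{-t}(u_0-u_\infty)+\int_0^te^{-(t-\tau)}W_\tau\,d\tau.
\end{equation}
We show by induction on $j=0,\dots,m$ that $t\mapsto U_t$ is continuous
in $H^j$ and tends to $u_\infty$ in $H^j$. For $j=0$ this is contained
in Corollary~\ref{cor:flow} and Theorem~\ref{thm:main}.

Assume it for some $j<m$. By Lemma~\ref{lem:gain}, the curve $W$ is
continuous in $H^{j+1}$ and tends to zero there. The integral in
\eqref{eq:duhamel} is thus a Riemann integral in $H^{j+1}$, and it
depends continuously on $t$ in that space. Its $H^{j+1}$-norm is at
most
\[
\int_0^te^{-\sigma}\|W_{t-\sigma}\|_{H^{j+1}}\,d\sigma,
\]
which tends to zero as $t\to+\infty$ by dominated convergence. Since
$u_0-u_\infty\in H^{j+1}$, formula \eqref{eq:duhamel} proves the claim
for $j+1$.
\end{proof}

\begin{remark}
The appearance of Theorem~\ref{thm:loj} in the proof is to be expected.
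Take $k=n$, $F\equiv\mathrm{Id}$ and $x_0=0$. Then the constant
controls $u\equiv y$ are preserved by \eqref{eq:flow}, and on them the
equation is the gradient flow of $y\mapsto\frac12|y|^2+\beta a(y)$ in
$\R^n$. Thus Theorem~\ref{thm:main}, like the theorem of \cite{Sc},
includes \L ojasiewicz's convergence theorem for these potentials.
\end{remark}

\section*{Conclusions}
Theorems~\ref{thm:main} and~\ref{thm:sob} contain the convergence
theorem of \cite{Sc}, with the same hypotheses \eqref{eq:A} on $F$ and
$a$. They also remove the Sobolev assumption on the initial control and
the loss of one derivative in the convergence. The proof rests on
estimate \eqref{eq:shoot1}: on balls of $\U$, the gradient controls the
distance from a fixed $n$-parameter family of normal extremal controls.
Analyticity and compactness are then needed only in finite dimensions.

\end{document}
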